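# A Jacobian smoothing algorithm with improved global complexity for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a Jacobian smoothing algorithm for the nonlinear complementarity problem defined by a map $F$. For continuously differentiable $F$, its accumulation points are stationary for the merit function $\Psi_\lambda$, and it converges q-superlinearly to any accumulation point that is an R-regular solution. Suppose that the derivatives of $F$ of orders $1,\dots,p$, with $p\ge2$, are bounded and Lipschitz on a convex neighborhood of the iterates. Then the algorithm reaches $\|\nabla\Psi_\lambda\|\le\varepsilon$ after $O(\varepsilon^{-(p+1)/p})$ evaluations of $F$ and $F'$, although $\Psi_\lambda$ need not be twice differentiable. The best earlier bound known to us is $O(\varepsilon^{-2})$.

In general the constant contains a power of the dimension. This factor disappears for Karush–Kuhn–Tucker systems when $p=2$. It also disappears when derivatives up to order $p$ are evaluated, and the exponent is then optimal among dimension-free bounds for deterministic methods. The price is a nonconvex subproblem per iteration, which needs no evaluations of $F$. If $F$ is analytic or definable and an accumulation point exists, the whole sequence converges.

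**Keywords:** Nonlinear complementarity problems, Jacobian smoothing method, global convergence, evaluation complexity, superlinear convergence.

**MSC2010:** 49M15, 90C33, 90C60.

## 1. Introduction

Given a continuously differentiable map $F\colon\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. The functions of Kanzow and Kleinmichel [13],

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad\lambda\in(0,4),$$

vanish exactly when $a\ge0$, $b\ge0$ and $ab=0$. The case $\lambda=2$ is the Fischer–Burmeister function. Thus the NCP is equivalent to the nonsmooth system $\Phi_\lambda(x)=0$, whose $i$-th component is $\varphi_\lambda(x_i,F_i(x))$. Its natural merit function is $\Psi_\lambda=\frac12\|\Phi_\lambda\|^2$.

Jacobian smoothing methods [7], [14] keep $-\Phi_\lambda(x)$ as the right side of the Newton equation and take the matrix from a smooth approximation of $\Phi_\lambda$. Sánchez, Pérez and Martínez [19] extended the method of [14] to every $\lambda$. Their main result, Theorem 5.11, says that each accumulation point of the iterates is stationary for $\Psi_\lambda$. They also prove q-superlinear or q-quadratic convergence to R-regular solutions.

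That theorem gives no rate and does not say that the iterates converge. To our knowledge, the best rate for the general NCP is due to Ueda and Yamashita [20], whose Levenberg–Marquardt method makes the gradient of the merit function smaller than $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. The algorithm of [19] can need this many iterations even for an affine $F$ in one variable (Remark 7.3).

For an objective with Lipschitz $p$-th derivative, regularization methods need only $O(\varepsilon^{-(p+1)/p})$ evaluations [3], [18]. The higher derivatives can be reused for several steps [8] and replaced by differences [9], [12], [21]. These results do not apply to $\Psi_\lambda$, however smooth $F$ is: for $n=1$ and $F=0$ we have $\Psi_\lambda(x)=2\min\{x,0\}^2$. The composite methods of [6] and [16] approximate only the inner map of a composition, but they assume a subadditive or a convex outer function. Neither $\varphi_\lambda^2$ nor $|\varphi_\lambda|$ has either property, since both vanish at $(1,0)$ and $(0,1)$ but not between these points or at $(1,1)$.

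In this paper we combine the Jacobian smoothing step with a step that keeps $\varphi_\lambda$ exact and approximates only $F$. The resulting algorithm has the global and local convergence properties proved in [19], under the same hypotheses (Theorems 5.4 and 6.2). Its iterates converge whenever $\Psi_\lambda$ has the Kurdyka–Łojasiewicz property at an accumulation point. Our main result, Theorem 5.5, assumes that the first $p\ge2$ derivatives of $F$ are bounded and Lipschitz on a convex neighborhood of the iterates. It shows that

$$\sum_k\|\nabla\Psi_\lambda(x^k)\|^{(p+1)/p}<\infty,$$

and gives the following bounds on the number of evaluations.

| Information used | Problems | Evaluations |
|---|---|---|
| $F,F'$ | general, $p=2$ | $O(\sqrt n\,\varepsilon^{-3/2}+n\log\varepsilon^{-1})$ |
| $F,F'$ | general, fixed $n$ | $O(\varepsilon^{-(p+1)/p})$ |
| $F,F'$ | KKT systems, $p=2$ | $O(\varepsilon^{-3/2})$, no factor in $n$ |
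| $F,\dots,F^{(p)}$ | general | $O(\varepsilon^{-(p+1)/p})$, no factor in $n$ |

The last bound is optimal (Theorem 7.2). The table does not count the work spent on subproblems, which is estimated in Proposition 7.1.

We take the composite model from [6], [16], and the reuse of curvature information from [8], [9]. The bound in the last row follows the pattern of those works most closely. The specific ingredients here are an error estimate for the gradient of the model that needs only one Lipschitz derivative of $\varphi_\lambda^2$, and the recovery of all the required curvature of a KKT system from one extra Jacobian. Differences have been used in a related way to obtain directional third derivatives in [17].

The paper is organized as follows. Section 2 describes the smoothing and the model, and Section 3 contains preliminary results. Section 4 states the algorithm. Sections 5 and 6 treat global and local convergence. Section 7 studies the cost of the subproblems and the optimality of the rate, and Section 8 contains final remarks.

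## 2. Smoothing Jacobian strategy and a model of $\Psi_\lambda$

We fix $\lambda\in(0,4)$ and an integer $p\ge2$, and drop the subscript $\lambda$. Norms are Euclidean or induced by the Euclidean norm. We write

$$z_i(x)=(x_i,F_i(x)),\qquad\Theta(x,y)=\tfrac12\sum_{i=1}^n\varphi(x_i,y_i)^2,\qquad g=\nabla\Psi,$$

so that $\Psi(x)=\Theta(x,F(x))$.

The function $G(a,b)=\sqrt{(a-b)^2+\lambda ab}$ is a norm on $\mathbb R^2$. Hence $\varphi$ is convex, positively homogeneous, and smooth away from the origin. As in [19], let $\varphi_\mu=\sqrt{G^2+(4-\lambda)\mu}-a-b$, and let $\Phi_\mu$ have components $\varphi_\mu(z_i(x))$. When $\Phi(x)\ne0$, we choose

$$\mu(x)=\|\Phi(x)\|\min\{\|z_i(x)\|^2: z_i(x)\ne0\},\qquad J(x)=\Phi_\mu'(x)\big|_{\mu=\mu(x)}.$$

**Proposition 2.1.** *There is $c=c(\lambda)$ such that, if $\Phi(x)\ne0$ and $\mu=\mu(x)$, then for each $i$ some $\zeta_i\in\partial\varphi(z_i(x))$ satisfies $\|\nabla\varphi_\mu(z_i(x))-\zeta_i\|\le c\|\Phi(x)\|$.*

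*Proof.* We have $\nabla\varphi_\mu(0)=(-1,-1)\in\partial\varphi(0)$. For $z=z_i(x)\ne0$,

$$\nabla\varphi(z)-\nabla\varphi_\mu(z)=\big(1-(1+t)^{-1/2}\big)\nabla G(z),\qquad t=(4-\lambda)\mu/G(z)^2.$$

Here $\nabla G$ is bounded, the scalar factor is at most $t/2$, and $t$ is at most a constant times $\|\Phi(x)\|$. ∎

Next, given a point $a$ and $\tau\in(0,1]$, we build a polynomial map $P$ that imitates the curvature of $F$ near $a$. We consider three rules. In each of them, $m$ is the number of additional evaluations.

**Rule T** (Taylor). $P$ is the Taylor polynomial of $F$ of degree $p$ at $a$, and $m=1$. Whenever this rule is used, $F$ is assumed to be of class $C^p$.

**Rule I** (interpolation). The lattice $\mathcal N=\{u/(p-1):u\in\mathbb N_0^n,\ \sum u_i\le p-1\}$ lies in the unit ball and is unisolvent for polynomials of degree at most $p-1$. Given matrices $A=(A_u)_{u\in\mathcal N}$, let $Q_A$ be their interpolant of that degree, and put

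$$(\mathcal IA)(z)=\int_0^1Q_A(tz)z\,dt.$$

Fix $K=K(n,p)\ge1$ such that $\|(\mathcal IA)^{(j)}(0)\|\le K\max_u\|A_u\|$ for all $A$ and $2\le j\le p$. With $\eta=\tau/K$ and $A_u=F'(a+\eta u)$, define $P(a+\eta z)=\eta(\mathcal IA)(z)$. Here $m=\binom{n+p-1}{p-1}-1$. For $p=2$, this is forward differencing of $F'$, with $m=n$ and $K=2\sqrt n$.

**Rule S** (symmetry). Here $p=2$, $m=1$, and a diagonal matrix $S$ with entries $\pm1$ is given. Let $w=\nabla_y\Theta(a,F(a))$, and take a unit vector $v$ with $w=\|w\|v$. Set

$$B=S\,\frac{F'(a+\tau Sv)-F'(a)}{\tau},\qquad P(a+u)=\tfrac12(u^TBu)\,v.$$

Rule S is intended for problems in which

$$SF'(x)-(SF'(x))^T\ \text{ does not depend on }x.\tag{1}$$

Condition (1) holds for affine maps and for gradient maps. It also holds for the KKT system of $\min\{f(u):c(u)\le0,\ u\ge0\}$, where $F(u,y)=(\nabla f(u)+c'(u)^Ty,\,-c(u))$ and $S=\operatorname{diag}(I,-I)$.

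At a point $x$, and for a number $r\ge\tau+\|x-a\|$, we define

$$\begin{aligned}\hat F(d)&=F(x)+F'(x)d+P(x+d)-P(x)-P'(x)d,&M(d)&=\Theta(x+d,\hat F(d)),\\ \omega(d)&=(r+\|d\|)^{p-1}\|d\|,&R(d)&=\omega(d)\|d\|.\end{aligned}\tag{2}$$

The regularized model is $M_\sigma=M+2\sigma R$. Observe that $M\ge0$, $M(0)=\Psi(x)$ and $\nabla M(0)=g(x)$. Also, $R$ is continuously differentiable, with

$$R(d)\ge\|d\|^{p+1},\qquad\|\nabla R(d)\|\le(p+1)\,\omega(d).\tag{3}$$

## 3. Preliminaries

We first recall two definitions. Then we estimate the error of the model.

**Definition 3.1.** For a solution $x^*$, let $\alpha=\{i:x_i^*>0\}$, $\gamma=\{i:F_i(x^*)>0\}$, and let $\beta$ contain the remaining indices. The solution is *R-regular* if $F'(x^*)_{\alpha\alpha}$ is nonsingular and its Schur complement $W$ in $F'(x^*)_{\alpha\cup\beta,\alpha\cup\beta}$ is a P-matrix. The latter means that every $v\ne0$ has an index $i$ with $v_i(Wv)_i>0$.

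**Definition 3.2.** $\Psi$ has the *Kurdyka–Łojasiewicz (KL) property* at $x^*$ if there are $\delta,\nu>0$ and a continuous concave $\chi\colon[0,\nu)\to[0,\infty)$, with $\chi(0)=0$ and a positive continuous derivative on $(0,\nu)$, such that

$$\chi'(\Psi(x)-\Psi(x^*))\,\|g(x)\|\ge1$$

whenever $\|x-x^*\|<\delta$ and $0<\Psi(x)-\Psi(x^*)<\nu$.

A $C^1$ function whose restriction to a ball is definable in an o-minimal structure has this property inside the ball [15], [2]. Since $\Theta$ is semialgebraic, $\Psi$ has it everywhere if $F$ is definable or real analytic.

**Lemma 3.3.** *$\nabla\Theta$ is Lipschitz with a constant $\ell$ depending only on $\lambda$, and $\|\nabla\Theta\|^2\le2\ell\,\Theta$.*

*Proof.* The function $\varphi^2$ is positively homogeneous of degree two and smooth off the origin. Hence it is $C^1$, and its Hessian is bounded off the origin. Since $\Theta$ is separable, the first claim follows. The second follows from $0\le\Theta(z-\nabla\Theta(z)/\ell)\le\Theta(z)-\|\nabla\Theta(z)\|^2/(2\ell)$. ∎

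**Assumption A.** $F$ is of class $C^p$ on a neighborhood of a convex set $\Omega$. On $\Omega$, the derivatives $F',\dots,F^{(p)}$ are bounded by $L\ge1$, and $F^{(p)}$ is $L$-Lipschitz. If Rule S is used, (1) also holds.

Let $x^0$ be the starting point. We call $x$ *admissible* if $\Psi(x)\le\Psi(x^0)$ and $\Omega$ contains the closed unit ball centered at $x$. For example, suppose that $F\in C^{p+1}$ and that the level set $\{\Psi\le\Psi(x^0)\}$ is bounded. Then $\Omega$ and $L$ can be chosen so that the derivative bounds hold and the whole level set is admissible.

The letter $C$ denotes constants that depend only on $\lambda$, $p$, $L$ and an upper bound for $\Psi(x^0)$. They have no other dependence on $n$.

**Lemma 3.4.** *Let Assumption A hold, let $a$ be admissible, and let $y\in\Omega$ and $t=\|y-a\|$. With Rules T and I,*

$$\|(F-P)''(y)\|\le L(\tau+t)^{p-1}.$$

*With Rule S,*

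$$\|(F-P)''(y)\|\le2L,\qquad\|w^T(F-P)''(y)\|\le L\|w\|(\tau+t).$$

*Proof.* Let $T$ be the Taylor polynomial of degree $p$ at $a$. Then $\|(F-T)''(y)\|\le Lt^{p-1}$, which settles Rule T.

Rule I is linear in $F$ and returns $T-T(a)$ when applied to $T$. At the nodes, $\|F'-T'\|\le L\eta^p$. Therefore

$$\|(P-T)^{(j)}(a)\|\le KL\eta^{p+1-j}\le L\tau^{p+1-j},\qquad2\le j\le p.\tag{4}$$

Expanding $(P-T)''$ about $a$, we get $\|(F-P)''(y)\|\le L\sum_{i=0}^{p-1}\tau^{p-1-i}t^i\le L(\tau+t)^{p-1}$.

For Rule S, condition (1) implies that $B$ is symmetric and that the tensor $(SF)''$ is symmetric in all three indices. Consequently,

$$v^TF''(a)=(Sv)^T(SF)''(a)=\frac{d}{ds}\,SF'(a+sSv)\Big|_{s=0}.$$

Thus $\|B-v^TF''(a)\|\le L\tau/2$, and also $\|B\|\le L$. Since $\|P''\|=\|B\|$ and $w^TP''=\|w\|B$, both estimates follow. ∎

The next proposition shows that $M$ is as accurate as a model of order $p$, despite the limited smoothness of $\Psi$.

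**Proposition 3.5.** *Let Assumption A hold, and let $a$ and $x$ be admissible. There is a constant $C_0$, of the same kind as $C$, such that $R(d)\le1$ implies*

$$|\Psi(x+d)-M(d)|\le C_0R(d),\qquad\|g(x+d)-\nabla M(d)\|\le C_0\,\omega(d).$$

*Proof.* Put $s=\|d\|$ and $\varrho=r+s$. By (3), $s\le1$. The error $h(d)=F(x+d)-\hat F(d)$ satisfies $h(0)=0$, $h'(0)=0$ and $h''(d)=(F-P)''(x+d)$. Moreover, $\tau+\|x+td-a\|\le\varrho$ for $t\in[0,1]$.

Lemma 3.4 gives $\|h(d)\|\le LR(d)$ for Rules T and I, and $\|h(d)\|\le Ls^2$ for Rule S. In all cases,

$$\|h(d)\|\le L\min\{\omega(d),R(d)^{1/2}\}\le L.\tag{5}$$

Let $u=\nabla_y\Theta(x+d,\hat F(d))$. The point $(x+d,\hat F(d))$ is within $1+2L$ of $(x,F(x))$, so Lemma 3.3 gives $\|u\|\le C$. We claim that

$$\|u^Th''(td)\|\le C\varrho^{p-1},\qquad0\le t\le1.\tag{6}$$

For Rules T and I, this is immediate from Lemma 3.4. For Rule S, the point $(x+d,\hat F(d))$ is within $(1+L)\varrho+Ls^2\le C\varrho$ of $(a,F(a))$. Hence $\|u-w\|\le C\varrho$, while $\|w\|\le C$. Writing $u=w+(u-w)$ and using the two estimates of Lemma 3.4, we obtain (6).

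Integrating (6) gives $\|h'(d)^Tu\|\le C\omega(d)$ and $|u^Th(d)|\le CR(d)$. Finally, Lemma 3.3 and the chain rule give

$$\begin{aligned}|\Psi(x+d)-M(d)|&\le|u^Th(d)|+\tfrac\ell2\|h(d)\|^2,\\ \|g(x+d)-\nabla M(d)\|&\le\ell(1+L)\|h(d)\|+\|h'(d)^Tu\|.\end{aligned}$$

The conclusion follows from (5). ∎

## 4. New algorithm

Each iteration first tries the Jacobian smoothing step. If that step is rejected, it tries a step computed from the model. One polynomial $P$ serves for up to $m$ consecutive model steps, which form a *cycle*.

**Algorithm 1.**

**S0.** Choose $x^0\in\mathbb R^n$, $\varepsilon\ge0$ and one of the Rules T, I, S. Set $\sigma=1$ and $j=k=0$. No cycle is open.

**S1.** If $\|g(x^k)\|\le\varepsilon$, stop.

**S2.** (*Newton step.*) If $J(x^k)$ is nonsingular, solve $J(x^k)d=-\Phi(x^k)$. If this $d$ satisfies

$$\|d\|^3\le\Psi(x^k),\qquad\Psi(x^k+d)\le\tfrac14\Psi(x^k),\tag{7}$$

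set $x^{k+1}=x^k+d$, close any open cycle, and go to **S6**.

**S3.** If no cycle is open, open one: increase $j$ by one, set $a=x^k$ and $\tau=r=1/j$, and compute $P$.

**S4.** (*Model step.*) Form (2) at $x=x^k$ and find $d$ such that

$$M_\sigma(d)\le\Psi(x^k),\qquad\|\nabla M_\sigma(d)\|\le\max\{\varepsilon/2,\ \sigma\omega(d)\}.\tag{8}$$

If

$$\Psi(x^k+d)\le M(d)+\sigma R(d),\qquad\|g(x^k+d)-\nabla M(d)\|\le\sigma\omega(d),\tag{9}$$

set $x^{k+1}=x^k+d$ and add $\|d\|$ to $r$. In that case, close the cycle if this is its $m$-th model step, and go to **S6**.

**S5.** (*Gradient step.*) Double $\sigma$ and close the cycle. Set $x^{k+1}=x^k-tg(x^k)$, where $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with

$$\Psi(x^k-tg(x^k))\le\Psi(x^k)-\tfrac t2\|g(x^k)\|^2.$$

**S6.** Increase $k$ by one and return to **S1**.

The equation in **S2** is the mixed Newton equation of [7], [14], [19], and accepting its solution after a fixed reduction of the merit function follows [10]. The number $r$ records how far the iterates have moved since $P$ was computed, so the regularization grows as $P$ ages. The algorithm does not use $L$.

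**Proposition 4.1.** *Algorithm 1 is well defined, and every $d$ satisfying (8) is nonzero. The gradient method with Armijo's rule, applied to $M_\sigma$ from $d=0$, satisfies (8) after finitely many steps.*

*Proof.* After **S1** we have $g(x^k)\ne0$. Hence $\Phi(x^k)\ne0$, the matrix $J(x^k)$ is defined, and the search in **S5** terminates. The updates of $r$ maintain $r\ge\tau+\|x^k-a\|$.

Since $\|\nabla M_\sigma(0)\|=\|g(x^k)\|>\varepsilon$, the vector $d=0$ violates (8). The function $M_\sigma$ is $C^1$ and coercive. After its first step, the gradient method stays in a compact sublevel set that excludes $0$. On this set $\omega$ has a positive lower bound, and the accumulation points of the gradient method are stationary. Thus (8) is eventually satisfied. ∎

## 5. Global convergence

We write $s_k=\|x^{k+1}-x^k\|$ and $\Delta_k=\Psi(x^k)-\Psi(x^{k+1})$. An iterate is *nonfinal* if it does not pass the test in **S1**. The first three lemmas do not use Assumption A.

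**Lemma 5.1.** *Let $c_p=4p+8$.*

a) *A Newton step satisfies $\Delta_k\ge\frac34\Psi(x^k)\ge\frac34s_k^3$.*

b) *A gradient step satisfies $\Delta_k\ge\frac12s_k\|g(x^k)\|\ge\frac12s_k^2$.*

c) *A model step $d$ satisfies $\Delta_k\ge\sigma R(d)\ge s_k^{p+1}$. If $x^{k+1}$ is nonfinal, then $\|g(x^{k+1})\|\le c_p\sigma\omega(d)$, and hence $\Delta_k\ge s_k\|g(x^{k+1})\|/c_p$.*

*In particular, $\Psi(x^k)$ is strictly decreasing.*

*Proof.* Parts a) and b) restate the acceptance tests. The first inequalities in (8) and (9) give $\Delta_k\ge\sigma R(d)$. The second ones, together with (3), give

$$\|g(x^{k+1})\|\le\varepsilon/2+(2p+4)\sigma\omega(d).$$

If $x^{k+1}$ is nonfinal, the term $\varepsilon/2$ is less than half of the left side. ∎

The next lemma measures the effect of reusing $P$. Let $D_j$ be the total decrease of $\Psi$ in the model steps of cycle $j$, and put $E_j=D_j+j^{-(p+1)}$. Then

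$$\sum_jE_j\le\Psi(x^0)+2.\tag{10}$$

**Lemma 5.2.** *There is $c$, depending only on $p$, such that $r^{p+1}\le c\,mE_j$ throughout cycle $j$, and*

$$\sum\|g(x^{k+1})\|^{(p+1)/p}\le c\,\sigma\,m^{(p-1)/p}E_j.$$

*The sum runs over the model steps of the cycle that produce nonfinal iterates, and $\sigma$ is the value used in the cycle.*

*Proof.* Let the model steps have lengths $t_1,\dots,t_l$, where $l\le m$. Put $r_i=\tau+t_1+\dots+t_i$. At the $i$-th step, the values of $R$ and $\omega$ are $R_i=r_i^{p-1}t_i^2$ and $\omega_i=r_i^{p-1}t_i$. Lemma 5.1 gives $\sigma\sum R_i\le D_j$.

With $q=(p+1)/2$, convexity gives $r_i^q-r_{i-1}^q\le q\,r_i^{q-1}t_i=qR_i^{1/2}$. Summing, and using the Cauchy–Schwarz inequality and $\sigma\ge1$, we get

$$r_l^q\le\tau^q+q\sqrt{mD_j}.$$

This proves the first claim.

Since $\omega_i^2=r_i^{p-1}R_i$, Lemma 5.1 now yields

$$\sum\|g(x^{k+1})\|^2\le c_p^2\,\sigma\,r_l^{p-1}D_j\le c'\sigma\,m^{(p-1)/(p+1)}E_j^{2p/(p+1)},$$

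where $c'$ depends only on $p$. The sum has at most $m$ terms. By Hölder's inequality,

$$\sum\|g(x^{k+1})\|^{(p+1)/p}\le m^{(p-1)/(2p)}\Big(\sum\|g(x^{k+1})\|^2\Big)^{(p+1)/(2p)}.$$

Combining the last two estimates proves the second claim. ∎

The following lemma adapts the finite-length argument of [1], [2] to our three kinds of steps.

**Lemma 5.3.** *Let $\varepsilon=0$, and suppose that $\{x^k\}$ is infinite and has an accumulation point $x^*$ at which $\Psi$ has the KL property. Then $\sum s_k<\infty$ and $x^k\to x^*$.*

*Proof.* The numbers $f_k=\Psi(x^k)-\Psi(x^*)$ decrease strictly to zero. By Lemma 5.1, $s_k\le(2\Delta_k)^{1/(p+1)}$ as soon as $2\Delta_k\le1$. In particular, $s_k\to0$.

Let $\delta,\nu,\chi$ be as in Definition 3.2. Consider $k$ so large that $2\Delta_k\le1$, $s_k<\delta/2$ and $f_k<\nu$, and suppose that $\|x^k-x^*\|<\delta/2$.

If $f_{k+1}<f_k/2$, then, for a constant $c$ depending only on $p$,

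$$s_k\le(2f_k)^{1/(p+1)}\le c\big(f_k^{1/(p+1)}-f_{k+1}^{1/(p+1)}\big).$$

Suppose instead that $f_{k+1}\ge f_k/2$. The step is not a Newton step, since those give $f_{k+1}\le f_k/4$. By Lemma 5.1, $s_k\|g(x^i)\|\le c_p\Delta_k$ for $i=k$ or $i=k+1$. The KL inequality at $x^i$ and the concavity of $\chi$ give

$$s_k\le c_p\,\chi'(f_k/2)(f_k-f_{k+1})\le2c_p\big(\chi(f_k/2)-\chi(f_{k+1}/2)\big).$$

In both cases $s_k\le V_k-V_{k+1}$, where $V_k=cf_k^{1/(p+1)}+2c_p\chi(f_k/2)$ decreases to zero. Choose a large $k_0$ with $\|x^{k_0}-x^*\|+V_{k_0}<\delta/2$. By induction, all later iterates stay within $\delta/2$ of $x^*$, and $\sum_{k\ge k_0}s_k\le V_{k_0}$. The sequence therefore converges, necessarily to $x^*$. ∎

**Theorem 5.4.** *Let $F$ be continuously differentiable (of class $C^p$ for Rule T), let $\varepsilon=0$, and suppose that $\{x^k\}$ is infinite. Then every accumulation point $x^*$ is stationary for $\Psi$. If $\Psi$ has the KL property at $x^*$, in particular if $F$ is analytic or definable, the whole sequence converges to $x^*$.*

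*Proof.* The second statement is Lemma 5.3. For the first, suppose that $g(x^*)\ne0$. Then the KL property holds at $x^*$ with $\chi(t)=2t/\|g(x^*)\|$, so $x^k\to x^*$.

Since $\Psi(x^*)>0$, there are finitely many Newton steps. By continuity of $g$, the inequality in **S5** holds for all sufficiently small $t$, uniformly near $x^*$. Each late gradient step would therefore decrease $\Psi$ by a fixed amount, so there are finitely many of these as well.

Thus $\sigma$ is eventually constant and all late steps are model steps. Lemma 5.2 and (10) give $g(x^k)\to0$, a contradiction. ∎

We can now prove the main result. One *evaluation* returns $F$ and $F'$ at a point. With Rule T, it returns the derivatives up to order $p$.

**Theorem 5.5.** *Let Assumption A hold, and suppose that all iterates of Algorithm 1 are admissible. Then, for every $\varepsilon\ge0$,*

$$\sum_{x^k\ \mathrm{nonfinal}}\|\nabla\Psi(x^k)\|^{(p+1)/p}\le C\,m^{(p-1)/p}.\tag{11}$$

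*If $0<\varepsilon\le1$, the algorithm stops after at most $Cm^{(p-1)/p}\varepsilon^{-(p+1)/p}$ iterations, and it uses at most*

$$C\Big(m^{(p-1)/p}\,\varepsilon^{-(p+1)/p}+m\log\frac2\varepsilon\Big)\tag{12}$$

*evaluations. Here $m=1$ for Rules T and S, and $m=\binom{n+p-1}{p-1}-1$ for Rule I.*

*Proof.* Let $\bar\sigma=\max\{1,C_0,\Psi(x^0)\}$, and suppose that $\sigma\ge\bar\sigma$. Since $M\ge0$, condition (8) gives $R(d)\le\Psi(x^0)/(2\sigma)\le1$. Proposition 3.5 then shows that (9) holds. Hence $\sigma\le2\bar\sigma$ throughout, and there are at most $C$ gradient steps.

By Lemma 3.3,

$$\|g(x^k)\|\le(1+L)\sqrt{2\ell\,\Psi(x^k)}.\tag{13}$$

Thus $x^0$ and the iterates produced by gradient steps contribute at most $C$ to (11). After the $i$-th Newton step we have $\Psi\le4^{-i}\Psi(x^0)$. By (13), the iterates produced by Newton steps contribute a geometric series with sum at most $C$. By Lemma 5.2 and (10), those produced by model steps contribute at most $Cm^{(p-1)/p}$. This proves (11).

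Now let $0<\varepsilon\le1$. Each term of (11) exceeds $\varepsilon^{(p+1)/p}$, which gives the bound on the number $N$ of iterations. By (13), at most $C\log(2/\varepsilon)$ of them are Newton steps.

A cycle ends after $m$ model steps, at a Newton or gradient step, or at termination. Hence there are at most $N/m+C\log(2/\varepsilon)$ cycles, and each costs $m$ evaluations. Apart from these, an iteration needs at most two evaluations and possibly a line search.

On the unit ball centered at an iterate, $g$ is bounded by $C$ and is $C$-Lipschitz. So each line search accepts some $t\ge1/C$ and costs at most $C$ evaluations. Adding these counts gives (12). ∎

In particular, (11) implies $\nabla\Psi(x^k)\to0$ for an infinite sequence, even when it is unbounded. The accumulation points also satisfy a higher-order condition if the subproblems are solved globally.

**Corollary 5.6.** *Under the hypotheses of Theorem 5.5, let $\varepsilon=0$ and let $\{x^k\}$ be infinite. Suppose that **S4** always takes a global minimizer of $M_\sigma$. Then every accumulation point $x^*$ satisfies*

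$$\Psi(x^*+d)\ge\Psi(x^*)-C\|d\|^{p+1}\qquad\text{for all }\|d\|<1.$$

*Proof.* We may assume $\Psi(x^*)>0$. Then all late steps are model steps, so $j\to\infty$. By Lemma 5.2 and (10), $r\to0$.

Fix $d$ with $\|d\|<1$. Then $R(d)\to\|d\|^{p+1}<1$. For large $k$, (9) and Proposition 3.5 give

$$\Psi(x^{k+1})\le\min M_\sigma\le M_\sigma(d)\le\Psi(x^k+d)+CR(d).$$

We conclude by passing to the limit along a subsequence converging to $x^*$. ∎

## 6. Local convergence

We now check that the model steps do not interfere with fast local convergence. The argument is the classical one [7], [14], [19], written for our choice of $\mu$.

**Lemma 6.1.** *Let $x^*$ be an R-regular solution. For $x$ near $x^*$ with $\Phi(x)\ne0$, the matrices $J(x)$ have uniformly bounded inverses, and*

$$\Phi(x)-J(x)(x-x^*)=o(\|x-x^*\|).\tag{14}$$

*If $F'$ is Lipschitz near $x^*$, the right side is $O(\|x-x^*\|^2)$.*

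*Proof.* The $i$-th row of $J(x)$ is $\nabla\varphi_\mu(z_i(x))^Tz_i'(x)$. By Proposition 2.1, $J(x)$ is bounded near $x^*$, and each of its limits as $x\to x^*$ has the form

$$\operatorname{diag}(a_i)+\operatorname{diag}(b_i)F'(x^*),\qquad(a_i,b_i)\in\partial\varphi(z_i(x^*)).$$

Since $\varphi$ is sublinear, $(a_i,b_i)^Tz\le\varphi(z)$ for all $z$, with equality at $z_i(x^*)$. Taking $z=(1,0),(0,1),(1,1)$ gives $a_i\le0$, $b_i\le0$ and $a_i+b_i<0$. The equality gives $a_i=0$ on $\alpha$ and $b_i=0$ on $\gamma$.

A vector $v$ in the kernel of such a limit therefore satisfies $v_\gamma=0$, $(F'(x^*)v)_\alpha=0$, and $v_i(F'(x^*)v)_i\le0$ for $i\in\beta$. As $(F'(x^*)v)_\beta=Wv_\beta$, R-regularity gives $v_\beta=0$ and then $v_\alpha=0$. Hence all limits are nonsingular, and the inverses are uniformly bounded.

For (14), take $\zeta_i$ from Proposition 2.1. Then

$$\varphi(z_i(x))-\zeta_i^T\big(z_i(x)-z_i(x^*)\big)=O(\|x-x^*\|^2).$$

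Indeed, the left side is zero if $z_i(x^*)=0$, and otherwise $\varphi$ is smooth near $z_i(x^*)$. Replacing $\zeta_i$ by $\nabla\varphi_\mu(z_i(x))$ adds an error $O(\|x-x^*\|^2)$. Replacing $z_i(x)-z_i(x^*)$ by $z_i'(x)(x-x^*)$ adds $o(\|x-x^*\|)$, or $O(\|x-x^*\|^2)$ in the Lipschitz case. ∎

**Theorem 6.2.** *Under the hypotheses of Theorem 5.4, suppose that an accumulation point $x^*$ is an R-regular solution. Then all late steps are Newton steps, and $x^k\to x^*$ q-superlinearly. The convergence is q-quadratic if $F'$ is Lipschitz near $x^*$.*

*Proof.* For $x$ near $x^*$ with $\Phi(x)\ne0$, let $d=-J(x)^{-1}\Phi(x)$. By Lemma 6.1, $x+d-x^*=o(\|x-x^*\|)$, with a quadratic bound in the Lipschitz case. Therefore

$$\|x-x^*\|=O(\|d\|),\qquad\|d\|=O(\|\Phi(x)\|),\qquad\|\Phi(x+d)\|=o(\|\Phi(x)\|).$$

So, in a small ball around $x^*$, both tests in (7) hold and the step at least halves the distance to $x^*$. Some iterate enters this ball, and the result follows by induction. ∎

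## 7. Cost and optimality

Theorem 5.5 counts evaluations. We now account for the work in **S4**. In the next proposition only, the constants may also depend on $n$.

**Proposition 7.1.** *Let the hypotheses of Theorem 5.5 hold, and let $0<\varepsilon\le1$.*

a) *If **S4** uses the gradient method of Proposition 4.1, the whole run takes $O(\varepsilon^{-2})$ inner steps. These steps need no evaluations of $F$ and no linear systems.*

b) *For fixed $n$ and $p$, **S4** can be implemented so that the whole run takes $O(\varepsilon^{-(p+1)/p}\log(2/\varepsilon))$ real arithmetic operations, comparisons and square roots, in addition to the evaluations (12).*

*Proof.* The numbers $\sigma$ and $r$ are bounded, by the proof of Theorem 5.5 and by Lemma 5.2. The derivatives of $P$ at $a$ of orders $2,\dots,p$ are bounded by $2L$, by (4) and the bound on $B$. Hence, on each fixed ball, $\nabla M_\sigma$ is bounded and Lipschitz, uniformly in $k$ and $\varepsilon$. Every $d$ with $M_\sigma(d)\le\Psi(x^k)$ satisfies $\|d\|\le1+\Psi(x^0)$.

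a) While (8) fails, $\|\nabla M_\sigma\|>\varepsilon/2$, so each inner step decreases $M_\sigma$ by at least a constant times $\varepsilon^2$. The total decrease in one call is $\Psi(x^k)-M_\sigma(d)$. This is at most $\Delta_k$ if (9) holds, and at most $\Psi(x^0)$ in the boundedly many other calls. Summing over $k$ proves a).

b) The function $M_\sigma(d)$ is jointly semialgebraic in $d$ and in the finite list of numbers that define it. We use the Tarski–Seidenberg theorem [4]: every first-order formula over the real field is equivalent to one without quantifiers. It shows that the statement "this box contains a global minimizer of $M_\sigma$" is a fixed Boolean combination of polynomial inequalities in those numbers and the corners of the box. It can thus be tested with a bounded number of operations.

Start with the cube centered at $0$ of half-width $1+\Psi(x^0)$. Repeatedly bisect a longest side and keep a half that passes the test, until the center of the box satisfies (8).

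Let $\Lambda$ be a sufficiently large uniform Lipschitz constant of $\nabla M_\sigma$. A gradient step from $0$ shows that $\min M_\sigma\le\Psi(x^k)-\varepsilon^2/(2\Lambda)$. A point within $\varepsilon/(2\Lambda)$ of a minimizer has gradient norm at most $\varepsilon/2$ and value at most $\min M_\sigma+\varepsilon^2/(8\Lambda)$, so it satisfies (8). Hence $O(\log(2/\varepsilon))$ bisections suffice. The rest of an iteration takes a bounded number of operations, and Theorem 5.5 completes the proof. ∎

Part b) shows that, in each fixed dimension, the total work also has an exponent below two. Its constant comes from quantifier elimination, and we do not propose it as a practical method.

For the lower bound, we use the following result of Carmon, Duchi, Hinder and Sidford [5, Sections 3 and 4]. For each integer $T\ge1$ there is $\bar f\in C^\infty(\mathbb R^T)$ such that:

- $\bar f\ge\bar f(0)-12T$ and $\|\nabla\bar f\|\le23\sqrt T$;
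- for each $j\ge2$, $\|\bar f^{(j)}\|$ has a bound independent of $T$;
- for each deterministic method on $\mathbb R^{2T+1}$ with access to derivatives of all orders, there is a matrix $U$ with $T$ orthonormal columns such that the gradient of $\bar f(U^T\cdot)$ has norm greater than one at the first $T$ points queried.

**Theorem 7.2.** *There is $L=L(\lambda,p)$ with the following property. Let $0<\varepsilon\le1$, and consider any deterministic method that may evaluate $F$ and all its derivatives. There are $n$ and $F\in C^\infty(\mathbb R^n,\mathbb R^n)$, with $\Psi(0)=13$ and $\|F^{(j)}\|\le L$ on $\mathbb R^n$ for $1\le j\le p+1$, such that $\|\nabla\Psi\|>\varepsilon$ at the first $\lfloor\varepsilon^{-(p+1)/p}\rfloor$ points queried.*

*Proof.* Put $T=\lfloor\varepsilon^{-(p+1)/p}\rfloor$, $\theta=T^{-1/(p+1)}$ and

$$f(y)=\theta^{p+1}\big(\bar f(U^Ty/\theta)-\bar f(0)\big).$$

Then $f\ge-12$, $f(0)=0$, and the derivatives of $f$ of orders $1,\dots,p+1$ have bounds depending only on $p$.

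Write $x=(\xi,y',y'')\in\mathbb R\times\mathbb R^{2T+1}\times\mathbb R^{2T+1}$, and define

$$\rho=\sqrt{26+16\xi^2+2f(y'-y'')},\qquad F_1(x)=-\frac{\rho\,(2\xi+\rho)}{(4-\lambda)\xi+2\rho}.$$

All other components of $F$ are zero. We have $\rho\ge\max\{\sqrt2,4|\xi|\}$, so the denominator is at least $\rho$.

The derivatives of $\rho^2$ of orders $1,\dots,p+1$ are bounded by a constant times $\rho$. By the chain rule, those of $\rho$ are bounded. As a function of $(\xi,\rho)$, $F_1$ is smooth and homogeneous of degree one on the cone $\rho\ge4|\xi|$ without its vertex. Its derivatives of orders $1,\dots,p+1$ are therefore bounded where $\rho\ge\sqrt2$. This gives the required $L$.

The definition of $F_1$ gives $G(\xi,F_1)^2=(\xi+F_1+\rho)^2$. Moreover,

$$\xi+F_1+\rho=\frac{(4-\lambda)\xi^2+(4-\lambda)\xi\rho+\rho^2}{(4-\lambda)\xi+2\rho}\ge0.$$

Hence $\varphi(\xi,F_1)=\rho$, and

$$\Psi(x)=13+8\xi^2+f(y'-y'')+2\|\min\{y',0\}\|^2+2\|\min\{y'',0\}\|^2.$$

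With $v=\nabla f(y'-y'')$, we have $\partial\Psi/\partial y_i'\le v_i$ and $\partial\Psi/\partial y_i''\le-v_i$. One of these derivatives is at most $-|v_i|$, so $\|\nabla\Psi(x)\|\ge\|v\|$.

A query to $F$ at $x$ can be answered with one query to $f$ at $y'-y''$. By the result quoted above, $U$ can be chosen so that $\|v\|>\theta^p\ge\varepsilon$ at the first $T$ queries. ∎

Thus the bound (12) for Rule T is optimal, up to a constant factor, among deterministic bounds independent of the dimension. Since $n$ grows as $\varepsilon$ decreases, the theorem does not settle optimality for Rule I in a fixed dimension, nor within the class (1).

**Remark 7.3.** Theorem 5.5 is false for the algorithm of [19]. Take $n=1$, $F(x)=\delta x-1$ and $x^0=1/(4\delta)$, with $\delta>0$ small. On $I=[1/(4\delta),1/(2\delta)]$, uniformly for bounded $\mu\ge0$,

$$\Phi(x)=(\lambda/2-2)F(x)+O(\delta),\qquad\Phi_\mu'(x)=(\lambda/2-2)\delta+O(\delta^2).$$

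The Newton direction has length of order $1/\delta$, so it fails the descent test (12) of [19]. The gradient has size of order $\delta$, and the step size is at most one. That algorithm therefore spends at least a constant times $\delta^{-2}$ iterations in $I$. Meanwhile, the derivatives of $F$ and the value $\Psi(x^0)$ are bounded independently of $\delta$.

## 8. Final remarks

The limited smoothness of $\Psi_\lambda$ comes entirely from the complementarity function, which is known explicitly. Keeping that function exact in the model gives, for smooth $F$, the evaluation rates of smooth optimization, while the convergence theorems of [19] remain valid. We have not weakened the hypothesis of the local theorem; see [11] for methods that treat nonisolated solutions. We also report no numerical experiments.

Two questions remain open. The first is the best dependence on $n$ when only $F$ and $F'$ are available. The recent $\varepsilon^{-2}$ lower bounds for constrained optimization in [22] suggest that some dependence is unavoidable for general $F$. The second is whether the total arithmetic work can have an exponent below two with a constant polynomial in $n$.
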